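\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Optimal Performance Gap of Prediction-Free Real-Time Energy Storage Bidding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov optimization allows energy storage (ES) to bid in a real-time market without price forecasts. For independent and identically distributed prices, Xie and Chen bounded the revenue lost against the offline optimum by a quantity $\Gamma$ that is inversely proportional to the capacity $B$. This paper determines the best possible guarantee. First, we construct an explicit non-quadratic Lyapunov function from past prices. Its guarantee is smaller than $\Gamma$ at every capacity, and its worst-case gap is $(c_*\eta+o(1))\Gamma$ as $B\to\infty$, where $\eta$ is the round-trip efficiency and $c_*\approx0.381$ solves an explicit equation. Second, we prove that this constant is optimal for all efficiencies and price ranges, even among strategies that know the price distribution. Third, for each fixed distribution, the strategy is optimal up to a bounded amount of capacity and its gap is $o(1/B)$. For regular distributions the gap is of order $1/B^2$, again with the optimal constant.
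\end{abstract}

\begin{IEEEkeywords}
energy storage, real-time bidding, Lyapunov optimization, offline optimum, minimax gap
\end{IEEEkeywords}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{ssssssssssss}]
\item[$B$, $P$, $\tau$] Usable capacity, maximum power, period length
\item[$\eta^c$, $\eta^d$, $\eta$] Charging, discharging, and round-trip efficiencies
\item[$a$/$b$] Largest increase/decrease of stored energy in one period
\item[$\gamma_t$, $F$] Combined price in period $t$ and its distribution
\item[$e_t$, $x_t$] Stored energy and its change in period $t$
\item[$v_0^*$, $v_c^*$, $v^*$] Revenue rates of the offline optimum, the best causal strategy, and the proposed strategy
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{E}{nergy} storage (ES) earns revenue by moving energy from cheap periods to expensive ones. In a real-time market it has to act before future prices are known. A basic question is how much revenue this lack of foresight must cost.

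Lyapunov optimization \cite{neely} gives prediction-free storage strategies whose loss is inversely proportional to the capacity \cite{urgaonkar,qin}. Xie and Chen \cite{xie} minimized the exact drift-plus-penalty term, which makes the whole capacity usable, and turned the result into a bidding curve. Their Theorems 1 and 2 bound the gap to the offline optimum by the quantity $\Gamma$ in \eqref{eq:Gamma} below. They leave open whether its constant or its order is necessary.

Faster rates are known in related models under extra assumptions. Polylogarithmic storage suffices in energy harvesting networks with a polyhedral dual function \cite{huangneely}, and multipliers can be learned from the empirical distribution \cite{huanglearn}. An inverse-square tradeoff holds for buffered transmission over fading channels \cite{berry}. These results compare against an unlimited buffer, whereas the offline optimum here has the same finite capacity. For known distributions, threshold rules for storage were derived in \cite{ven,faghih}. The trading prophet literature \cite{correa,aggarwal} does compare against hindsight, but it studies multiplicative ratios. The closest recent work \cite{stars} finds regret exponents in the horizon for lossless storage whose capacity is proportional to that horizon. It does not treat the long-run gap of a device of given size.

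Our analysis draws on two Brownian models. Ata, Harrison, and Shepp \cite{ata} solved drift control in a finite buffer explicitly, and \eqref{eq:K} below is a discrete-time counterpart of their solution. Lifshits and Setterqvist \cite{ls} and Lifshits and Podchishchailov \cite{lp} found the least adaptive and non-adaptive energies needed to follow a Wiener process within a strip. The ratio $6$ of their constants reappears in Theorem \ref{thm:fixed}, and the function $\rho$ in Appendix \ref{app:minimax} is the density found in \cite{lp}. To our knowledge, the worst-case constant below is new in the Brownian setting as well.

This paper makes two contributions, both in the model of \cite{xie}.

\emph{1) Optimal Worst-Case Gap.} We give a prediction-free strategy whose guarantee is below $\Gamma$ at every capacity. Its worst-case gap is asymptotically $c_*\eta\Gamma$ with $c_*\approx0.381$, and no causal strategy does better. The gain cannot be obtained by a finer analysis of \cite{xie}: the worst-case gap of that strategy is asymptotically at least $\eta\Gamma$.

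\emph{2) Optimality for Each Distribution.} We give formulas for the offline revenue and the best causal revenue that are exact up to a bounded shift of the capacity, with no regularity assumption. They show that the gap of our strategy is always $o(1/B)$, and they give the sharp $1/B^2$ term in the regular case.

Section \ref{sec:model} introduces the model and evaluates the offline optimum. Section \ref{sec:strategy} develops the strategy and states the main theorems. Examples are in Section \ref{sec:case} and conclusions in Section \ref{sec:conclusion}. All proofs are in the appendices.

\section{Energy Storage Operation Model}
\label{sec:model}

\subsection{Model and Existing Guarantee}

Let $e_t\in[0,B]$ be the stored energy above its lower limit. Let $\eta^c,\eta^d\in(0,1]$, and put $a=P\tau\eta^c$, $b=P\tau/\eta^d$, and $\eta=\eta^c\eta^d=a/b$. In period $t$ the ES chooses $x_t=e_{t+1}-e_t\in[-b,a]$ and earns
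\[
r(\gamma_t,x_t)=\eta^d\gamma_t\,x_t^- -(\gamma_t/\eta^c)\,x_t^+,\qquad x^\pm=\max\{\pm x,0\}.
\]
As in \cite{xie}, the combined electricity and emission prices $\gamma_t$ are independent with a common distribution $F$ on $[\underline\gamma,\overline\gamma]$, where $0\le\underline\gamma<\eta\overline\gamma$. Put $\underline u=\underline\gamma/\eta^c$, $\overline u=\eta^d\overline\gamma$, and $R=\overline u-\underline u>0$.

The offline rate $v_0^*$ is the limit, as $T\to\infty$, of $1/T$ times the expected maximum revenue over $T$ periods when all prices are known. A strategy is \emph{causal} if $x_t$ depends only on $\gamma_1,\dots,\gamma_t$ and independent randomness. Let $v_c^*$ be the supremum, over causal strategies that may depend on $F$, of the upper limit of the time average expected revenue. Clearly $v_c^*\le v_0^*$.

With the best admissible parameters, Theorems 1 and 2 of \cite{xie} give a feasible causal strategy whose revenue rate is at least $v_0^*-\Gamma$, where
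\begin{equation}
\label{eq:Gamma}
\Gamma\triangleq\frac{b^2R}{2B}.
\end{equation}

\subsection{Price Levels}

Suppose a unit of stored energy is valued at $u\ge0$. Charging and discharging are then worthwhile with probabilities
\[
\alpha(u)=\Pr(\gamma/\eta^c\le u),\qquad \beta(u)=\Pr(\eta^d\gamma>u),
\]
and $\alpha+\beta\le1$. Define
\[
m(u)=a\alpha(u)-b\beta(u),\qquad D(u)=\int_0^u a\alpha+\int_u^\infty b\beta,\qquad D^*=\min D .
\]
The function $D$ is convex, and $D'=m$ almost everywhere. Let $U=(u_-,u_+)\subset(\underline u,\overline u)$ be the interior of $\{\alpha\beta>0\}$. If $U$ is nonempty, then $D(u_-)=\int_Ub\beta$ and $D^*=\int_U\min\{a\alpha,b\beta\}$.

For $u\in U$, define $s=s(u)$ and $\delta=\delta(u)$ by
\begin{equation}
\label{eq:s}
\alpha\int_0^ae^{-sx}dx=\beta\int_0^be^{sx}dx,\qquad \delta=\frac ms ,
\end{equation}
with the limiting value $\delta=(a^2\alpha+b^2\beta)/2$ when $s=0$. The root $s$ is unique, nondecreasing in $u$, and of the same sign as $m$. It is the classical Lundberg exponent of a random step $\xi$ that equals $a$, $-b$, $0$ with probabilities $\alpha$, $\beta$, $1-\alpha-\beta$; in particular $\E e^{-s\xi}=1$.

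By homogeneity, $\delta=(\alpha+\beta)\bar\delta(s)$ for a positive continuous function $\bar\delta$ that depends only on $a$ and $b$. Hoeffding's lemma gives $1\le\exp(-sm+s^2(a+b)^2/8)$. Hence
\begin{equation}
\label{eq:delta}
\delta\le\bar\delta(s)\le\delta_1\triangleq\frac{(a+b)^2}{8},\qquad \bar\delta(0)=\delta_0\triangleq\frac{ab}2 .
\end{equation}
Since also $\bar\delta(s)\le b/|s|$, setting $\delta=0$ when $\alpha\beta=0$ makes $\delta$ a continuous function of $(\alpha,\beta)$.

\subsection{Offline Revenue}

Let $\phi(\sigma)=\sigma/(e^\sigma-1)$ with $\phi(0)=1$. This function is convex, its derivative increases from $-1$ to $0$, and $\phi(-\sigma)=\phi(\sigma)+\sigma$. For $L>0$, define
\begin{equation}
\label{eq:A}
A(L)\triangleq\int_U\Big(b\beta-\frac{\delta\,\phi(sL)}L\Big)du=D^*-\frac1L\int_U\delta\,\phi(|s|L)\,du .
\end{equation}

\begin{proposition}
\label{prop:offline}
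For every $F$ and $B>0$, we have $A(B)\le v_0^*\le A(B+b)$.
\end{proposition}

The proof is in Appendix \ref{app:offline}. If $U$ is empty, no profitable trade exists and $v_0^*=0$. In that case we set the quantities $g$ and $z_F$ below to zero, and all guarantees are trivial.

\section{Real-Time Energy Storage Bidding Strategy}
\label{sec:strategy}

\subsection{Target Curves}

A \emph{target curve} is a nonincreasing function $z:[0,\infty)\to[0,B]$ with bounded support. It defines the operation rule
\begin{equation}
\label{eq:rule}
x_t=\min\{a,(z(\gamma_t/\eta^c)-e_t)^+\}-\min\{b,(e_t-z(\eta^d\gamma_t))^+\}.
\end{equation}
At most one term is nonzero, and the stored energy moves toward a target in $[0,B]$ without passing it. The rule is therefore feasible for every price sequence. By Lemma \ref{lem:drift} in Appendix \ref{app:causal}, it minimizes the exact drift-plus-penalty term for the convex Lyapunov function $-W_z$, where
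\[
W_z(e)=\int_0^\infty\min\{e,z(u)\}\,du .
\]
The strategy of \cite{xie} is \eqref{eq:rule} with an affine curve clipped to $[0,B]$. Changing the shape of the curve in advance is of little help.

\begin{proposition}
\label{prop:fixedcurve}
For each $B$, let a target curve be chosen independently of $F$. As $B\to\infty$, the supremum over $F$ of its gap to $v_0^*$ is at least $(\eta-o(1))\Gamma$.
\end{proposition}

The proof is in Appendix \ref{app:offline}. We therefore let the curve adapt to past prices.

\subsection{Real-Time Operation Strategy}

For $g<D^*$, let
\begin{equation}
\label{eq:K}
K(g)\triangleq\int_U\frac{\delta(u)}{D(u)-g}\,du .
\end{equation}
The function $K$ is continuous and strictly increasing, and $K(-\infty)=0$. It diverges as $g\uparrow D^*$. Indeed, $D$ is Lipschitz, and $\alpha,\beta$ are bounded away from zero on $U$ near a minimizer of $D$. (If the minimizer is $u_-$, use $a\alpha\ge b\beta$ on $U$, and similarly for $u_+$.) We can thus define
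\begin{equation}
\label{eq:z}
g(L)\triangleq K^{-1}(L),\qquad z_F(u)\triangleq\int_{U\cap(u,\infty)}\frac{\delta(u')}{D(u')-g(B)}\,du' .
\end{equation}
The curve $z_F$ decreases continuously from $B$ to $0$. Algorithm \ref{alg} applies it to the empirical distribution.

\begin{algorithm}
\caption{Real-Time ES Operation}
\label{alg}
\begin{algorithmic}[1]
\STATE Stay idle in period $1$.
\FOR{$j=0,1,2,\dots$}
\STATE Form the empirical distribution $\hat F_j$ of $\gamma_1,\dots,\gamma_{2^j}$.
\STATE In periods $2^j<t\le2^{j+1}$, apply \eqref{eq:rule} with $z=z_{\hat F_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm needs no forecast, and it knows neither $F$ nor the price range. For an empirical distribution, $\delta$ is piecewise constant and $D$ is piecewise linear, so the integrals in \eqref{eq:K} and \eqref{eq:z} are elementary. Let $v^*$ be the lower limit of the time average expected revenue of Algorithm \ref{alg}.

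\begin{theorem}
\label{thm:causal}
For every $F$ there is a finite constant $C_F$, independent of $B$, such that for all $B>0$,
\[
g(B)\le v^*\le v_c^*\le g(B+C_F).
\]
\end{theorem}

The proof and a formula for $C_F$ are in Appendix \ref{app:causal}. Thus Algorithm \ref{alg} with capacity $B+C_F$ earns at least as much as any causal strategy with capacity $B$.

\subsection{Gap to the Offline Optimum}

Let $c_*$ be the unique positive root of
\begin{equation}
\label{eq:I}
I(c)\triangleq\int_{-\infty}^\infty\frac{w\coth w-1}{w^2+c\sinh^2w}\,dw=1 .
\end{equation}
The function $I$ is strictly decreasing. Quadrature gives $I(3/8)\approx1.007$ and $I(2/5)\approx0.979$, so $3/8<c_*<2/5$. More precisely, $c_*\approx0.381$. Our main result is the following.

\begin{theorem}
\label{thm:minimax}
(a) For every $F$ and every $B>0$,
\begin{equation}
\label{eq:main}
0\le v_0^*-v^*\le\Gamma'\triangleq\Big(\frac{1+\eta}2\Big)^2\,\frac{c_*B+b}{B+b}\,\Gamma<\Gamma .
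\end{equation}
(b) Fix $P,\tau,\eta^c,\eta^d,\underline\gamma,\overline\gamma$. With suprema over all distributions on $[\underline\gamma,\overline\gamma]$,
\[
\lim_{B\to\infty}\sup_F\frac{v_0^*-v^*}{\Gamma}=\lim_{B\to\infty}\sup_F\frac{v_0^*-v_c^*}{\Gamma}=c_*\eta .
\]
\end{theorem}

The proof is in Appendix \ref{app:minimax}. The worst distributions in part (b) change with $B$. For a fixed distribution, the order of the gap improves.

\begin{theorem}
\label{thm:fixed}
For every fixed $F$, we have $v_0^*-v^*=o(1/B)$ as $B\to\infty$. Suppose in addition that $m(u^*)=0$ and $m'(u^*)=\mu>0$ at some $u^*\in U$, and let $\Theta=\pi^2\delta(u^*)^2/(3\mu)$. Then
\[
D^*-v_0^*\sim\frac{\Theta}{B^2},\qquad D^*-v^*\sim D^*-v_c^*\sim\frac{6\Theta}{B^2}.
\]
In particular, $v_0^*-v^*\sim5\Theta/B^2$, and no causal strategy has a smaller constant.
\end{theorem}

The proof is in Appendix \ref{app:fixed}.

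\emph{Remark:} The cost of learning is explicit. Appendix \ref{app:minimax} also shows that the average expected revenue over the first $T$ periods is at least
\begin{equation}
\label{eq:finite}
v_0^*-\Gamma'-\frac{5P\tau(\overline\gamma-\underline\gamma)}{\sqrt T}-\frac{\overline uB\lceil\log_2T\rceil}{T}.
\end{equation}

\subsection{Bidding Cost Curve}

The rule becomes a bid by the construction of \cite{xie}. Write $\gamma_t=\lambda_t+\psi_t$, where $\lambda_t$ is the electricity price and $\psi_t$ the emission price. A net output $p$ changes the stored energy by $x(p)=-p\tau\eta^c$ for $p\le0$ and by $x(p)=-p\tau/\eta^d$ for $p\ge0$. On the interval of feasible outputs, the ES bids
\[
f_t(p)=\big[W_z(e_t)-W_z(e_t+x(p))\big]/\tau-\psi_tp .
\]
This function is convex, since $x(p)$ is concave and $W_z$ is concave and nondecreasing. By Lemma \ref{lem:drift}, the action \eqref{eq:rule} minimizes $f_t(p)-\lambda_tp$. It is the only minimizer when $z$ falls continuously from $B$ to $0$, because $W_z$ is then strictly concave. Market clearing therefore reproduces \eqref{eq:rule}. As in Proposition 2 of \cite{xie}, this exact statement uses the current emission price.

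\section{Case Studies}
\label{sec:case}

This section evaluates the formulas above; no simulation is involved.

\subsection{Worst-Case Guarantee}

The two devices tested in \cite{xie} have $P=4$ MW, $\tau=1$ h, and $\eta^c=\eta^d=0.95$. TABLE \ref{tab} shows that the guaranteed gap is more than halved for both. The optimal large-capacity ratio at this efficiency is $c_*\eta\approx0.344$.

\begin{table}[!ht]
\caption{Guaranteed gap per period divided by $R$ (MWh)}
\label{tab}
\centering
\begin{tabular}{cccc}
\hline
$B$ (MWh) & Bound of \cite{xie} & Theorem \ref{thm:minimax}(a) & Ratio\\
\hline
16 & 0.554 & 0.256 & 0.46\\
32 & 0.277 & 0.114 & 0.41\\
\hline
\end{tabular}
\end{table}

\subsection{Uniform Prices}

For lossless ES and uniform prices, $\mu=2b/R$ and $\delta(u^*)=b^2/2$. Theorem \ref{thm:fixed} gives $v_0^*-v^*\sim5\pi^2b^3R/(24B^2)$. A gap $\epsilon$ is therefore reached with capacity of order $\epsilon^{-1/2}$, while \eqref{eq:Gamma} asks for order $\epsilon^{-1}$.

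\section{Conclusion}
\label{sec:conclusion}

This paper replaces the quadratic Lyapunov function in real-time ES bidding by an explicit function of past prices. The main findings are:
\begin{itemize}
\item The smallest achievable worst-case gap is $(c_*\eta+o(1))\Gamma$, and a prediction-free strategy attains it.
\item No target curve fixed in advance attains it.
\item For each distribution, the same strategy is optimal up to a bounded amount of capacity.
\end{itemize}
Like the guarantee of \cite{xie}, these results assume independent prices and a price-taking ES. Dependent prices are not covered.

\appendices

\section{Proofs of Propositions \ref{prop:offline} and \ref{prop:fixedcurve}}
\label{app:offline}

\subsection{Proof of Proposition \ref{prop:offline}}

A schedule can be followed from a different initial state by clipping it at $0$ and $B$, and the total amount clipped is at most $B$. The initial state thus changes the optimum by at most $B\overline\gamma/\eta^c$. The expected optimum over all initial states is subadditive in $T$. Hence the limit $v_0^*$ exists, and we may take $e_1=0$.

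a) We first split the problem by levels, as is standard in total variation minimization \cite{chambolle}. We have $r=\int_0^\infty r_u\,du$, where
\[
r_u(\gamma,x)=x^-\ind\{\eta^d\gamma>u\}-x^+\ind\{\gamma/\eta^c>u\}.
\]
Fix the prices, and let $\mathrm{OPT}$ and $\mathrm{OPT}_u$ be the optimal values for the rewards $r$ and $r_u$. Clearly $\mathrm{OPT}\le\int\mathrm{OPT}_u\,du$. Since $r$ is concave and piecewise linear in $x$, linear programming duality gives
\[
\mathrm{OPT}=\min_{\nu}\sum_{t=1}^T\big[a(\nu_t-\gamma_t/\eta^c)^++b(\eta^d\gamma_t-\nu_t)^++B(\nu_{t+1}-\nu_t)^+\big],\qquad\nu_{T+1}=0 .
\]
Taking positive parts shows that there is a minimizer $\nu\ge0$. With $\chi_t=\ind\{\nu_t>u\}$, the minimum is the integral over $u\ge0$ of
\[
\sum_{t=1}^T\Big[\max_{-b\le x\le a}\{r_u(\gamma_t,x)+\chi_tx\}+B(\chi_{t+1}-\chi_t)^+\Big].
\]
This sum is at least $\mathrm{OPT}_u$, by summation by parts. Hence $\mathrm{OPT}=\int\mathrm{OPT}_u\,du$.

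b) Next we solve the problem at level $u$. Let $\xi_t=a$ if $\gamma_t/\eta^c\le u$, let $\xi_t=-b$ if $\eta^d\gamma_t>u$, and let $\xi_t=0$ otherwise. Let $\bar e_1=0$, and let $\bar e_{t+1}$ be $\bar e_t+\xi_t$ clipped to $[0,B]$. For any feasible schedule $e$,
\[
r_u(\gamma_t,e_{t+1}-e_t)+(e_{t+1}-\bar e_{t+1})^+\le r_u(\gamma_t,\bar e_{t+1}-\bar e_t)+(e_t-\bar e_t)^+ .
\]
For $\xi_t=a$, this follows from $e_{t+1}\le\min\{B,e_t+a\}$. For $\xi_t=0$, it is subadditivity of the positive part. For $\xi_t=-b$, it reads $(\bar e_{t+1}-e_{t+1})^+\le(\bar e_t-e_t)^+$ and follows from $e_{t+1}\ge(e_t-b)^+$. Summing over $t$ shows that $\bar e$ is optimal. Its revenue is almost surely zero if $\alpha\beta=0$.

c) Finally, let $u\in U$. Let $O_t=(\bar e_t+\xi_t-B)^+$ and $N_t=(\bar e_t+\xi_t)^-$, both in $[0,b]$. Take any sequence of horizons along which their time average expectations converge, to $o$ and $\ell$ respectively. The revenue rate is then $b\beta-\ell$, and $o-\ell=m$ because $\bar e_t$ is bounded.

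Suppose $s\ne0$ and let $\varphi(y)=\int_0^ye^{-sx}dx$. By \eqref{eq:s}, $\E\varphi(y+\xi_t)=\varphi(y)$. Moreover,
\[
\varphi(\bar e_t+\xi_t)-\varphi(\bar e_{t+1})=e^{-sB}\int_0^{O_t}e^{-sx}dx-\int_0^{N_t}e^{sx}dx .
\]
Averaging gives $e^{-sB}\theta_1o=\theta_2\ell$, with $\theta_1$ between $1$ and $(1-e^{-sb})/(sb)$ and $\theta_2$ between $1$ and $(e^{sb}-1)/(sb)$. So $o=e^{sL}\ell$ for some $L\in[B,B+b]$, and $\ell=m/(e^{sL}-1)$, which decreases in $L$. If $s=0$, the same argument with $y^2$ in place of $\varphi$ gives $2B\ell\le2\delta\le2(B+b)\ell$. In both cases,
\begin{equation}
\label{eq:loss}
\frac{\delta\,\phi(s(B+b))}{B+b}\le\ell\le\frac{\delta\,\phi(sB)}B .
\end{equation}
The average revenue at each level lies in $[0,b]$. Integrating over $U$ and applying Fatou's lemma in both directions completes the proof.

\subsection{Proof of Proposition \ref{prop:fixedcurve}}

Split $[\underline u,\overline u]$ into $n=\lceil\sqrt{B/b}\rceil$ equal intervals. One of them, $[u_1,u_2]$, has $B'=z(u_1)-z(u_2)\le B/n$. Let the price be $\eta^cu_1$ with probability $b/(a+b)$ and $u_2/\eta^d$ otherwise. Then $U=(u_1,u_2)$, and $s=0$ and $\delta=\delta_0$ on $U$.

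Under \eqref{eq:rule}, the stored energy enters $[z(u_2),z(u_1)]$ in finite expected time. It then moves as the clipped walk above with capacity $B'$, and each unit cycled earns $R/n$. The left inequality of \eqref{eq:loss}, whose proof also covers $B'=0$, bounds the revenue rate by $(R/n)(b\beta-\delta_0/(B'+b))$. Since $v_0^*\ge A(B)$, the gap is at least
\[
\frac{R\delta_0}n\Big(\frac1{B/n+b}-\frac1B\Big)=(1-o(1))\frac{R\delta_0}B=(\eta-o(1))\Gamma .
\]

\section{Proof of Theorem \ref{thm:causal}}
\label{app:causal}

\subsection{Two Lemmas}

Put $G_u(x)=\alpha(u)\min\{a,x^+\}+\beta(u)\min\{b,x^-\}$ and $\Phi_z(e)=\int_0^\infty G_u(z(u)-e)\,du\ge0$.

\begin{lemma}
\label{lem:drift}
Let $z:[0,\infty)\to[0,B]$ be measurable with bounded support. Every feasible action $x=x(\gamma)$ at state $e$ satisfies
\[
\E\big[r(\gamma,x)+W_z(e+x)-W_z(e)\big]\le\Phi_z(e).
\]
If $z$ is nonincreasing, then \eqref{eq:rule} maximizes the bracket for every $\gamma$ and gives equality.
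\end{lemma}

\begin{IEEEproof}
The bracket equals
\[
\int_0^\infty\big[\min\{x^+,(z-e)^+\}-x^+\ind\{u<\gamma/\eta^c\}\big]du+\int_0^\infty\big[\min\{x^-,(e-z)^+\}-x^-\ind\{u\ge\eta^d\gamma\}\big]du .
\]
The first integrand is at most $\ind\{u\ge\gamma/\eta^c\}\min\{a,(z-e)^+\}$. The second is at most $\ind\{u<\eta^d\gamma\}\min\{b,(e-z)^+\}$. For nonincreasing $z$, the action \eqref{eq:rule} attains both bounds at every $u$. Take expectations.
\end{IEEEproof}

The next lemma lets us compare $\Phi_z$ with the integral of an exact derivative. For $u\in U$, define
\[
\kappa_s(x)=\frac\beta\delta\int_0^{b+x}e^{sv}dv\quad(-b\le x\le0),\qquad
\kappa_s(x)=\frac\alpha\delta\int_0^{a-x}e^{-sv}dv\quad(0\le x\le a),
\]
and $\kappa_s=0$ elsewhere. By \eqref{eq:s}, this is a continuous probability density. It depends on $(\alpha,\beta)$ only through $s$, and smoothly so. Let $\Lambda_s$ be its distribution function.

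\begin{lemma}
\label{lem:kernel}
For all $x$,
\begin{gather}
G_u(x)-b\beta=m\Lambda_s(x)-\delta\kappa_s(x),\label{eq:kernel}\\
0\le-\partial_s\Lambda_s(x)\le b(a+b)\kappa_s(x).\label{eq:mono}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Both sides of \eqref{eq:kernel} are continuous and vanish for $x\le-b$. Both have derivative $-\beta$ on $(-b,0)$, $\alpha$ on $(0,a)$, and $0$ beyond $a$.

For \eqref{eq:mono}, note that $\partial_x\ln\kappa_s$ equals $\phi(-s(b+x))/(b+x)$ on $(-b,0)$ and $-\phi(s(a-x))/(a-x)$ on $(0,a)$. Its derivative in $s$ lies in $(0,1)$. So $\chi=\partial_s\ln\kappa_s$ is increasing on $(-b,a)$, with oscillation at most $a+b$. If $V$ has density $\kappa_s$, then $\E\chi(V)=0$. Therefore, for $-b<x<a$,
\[
-\partial_s\Lambda_s(x)=\Lambda_s(1-\Lambda_s)\big(\E[\chi(V)\mid V>x]-\E[\chi(V)\mid V\le x]\big)\in\big[0,(a+b)\Lambda_s(1-\Lambda_s)\big].
\]
The density increases on $[-b,0]$ and decreases on $[0,a]$. Hence $\Lambda_s\le b\kappa_s$ for $x\le0$ and $1-\Lambda_s\le a\kappa_s$ for $x\ge0$, which gives \eqref{eq:mono}. Outside $(-b,a)$, all terms of \eqref{eq:mono} vanish.
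\end{IEEEproof}

Now fix $g<D^*$, a state $e$, and $[u_1,u_2]\subset U$. Let $y=D-g$, let $\zeta$ be a primitive of $-\delta/y$, and let $\theta\in\{0,b(a+b)\}$. Put
\[
z(u)=\zeta(u)+\theta s(u),\qquad \mathcal N(\sigma,u)=y(u)\,\Lambda_\sigma(\zeta(u)+\theta\sigma-e).
\]
By \eqref{eq:mono}, $\mathcal N$ is nonincreasing in $\sigma$ if $\theta=0$, and nondecreasing if $\theta=b(a+b)$. It is Lipschitz in $u$, and $\partial_u\mathcal N=m\Lambda_\sigma-\delta\kappa_\sigma$ is locally bounded and continuous in $\sigma$. At $\sigma=s(u)$ this derivative equals $G_u(z(u)-e)-b\beta$, by \eqref{eq:kernel}.

Partition $[u_1,u_2]$. On each cell, first move $u$ with $\sigma$ frozen, and then raise $\sigma$ to the next value of $s$. The second move has a known sign. As $s$ is continuous almost everywhere, refining the partition gives
\begin{equation}
\label{eq:chain}
\int_{u_1}^{u_2}\big[G_u(z(u)-e)-b\beta\big]du-\Big[\mathcal N(s(u),u)\Big]_{u_1}^{u_2}\
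\begin{cases}\ge0,&\theta=0,\\ \le0,&\theta=b(a+b).\end{cases}
\end{equation}

\subsection{Revenue of Algorithm \ref{alg}}

Take $g=g(B)$, $\theta=0$, and $z=z_F$. Since $0\le\mathcal N\le y$, the integral in \eqref{eq:chain} is at least $-y(u_1)$. Letting $[u_1,u_2]$ exhaust $U$, we obtain
\[
\Phi_{z_F}(e)\ge\int_Ub\beta-y(u_-)=g(B)\qquad\text{for all }e .
\]
Apply this to $\hat F_j$, whose quantities carry hats. Replacing $(\hat\alpha,\hat\beta)$ by $(\alpha,\beta)$ changes $\Phi_z$ by at most $2P\tau\|\hat F_j-F\|_1$, where the norm is the $L^1$ distance of distribution functions. So under the true distribution,
\begin{equation}
\label{eq:plug}
\Phi_{z_{\hat F_j}}(e)\ge\big(\hat g_j(B)-2P\tau\|\hat F_j-F\|_1\big)^+\qquad\text{for all }e .
\end{equation}
By the Glivenko--Cantelli theorem, $\hat\alpha$, $\hat\beta$, $\hat\delta$, and $\hat D$ almost surely converge uniformly on $[0,\overline u]$. For each $g'<g(B)$, it follows that $\hat K_j(g')\to K(g')<B$. Thus $\liminf_j\hat g_j(B)\ge g(B)$ almost surely.

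The price $\gamma_t$ is independent of $e_t$ and of the curve in use, so Lemma \ref{lem:drift} applies conditionally on the past. Within a block, the $W$ terms telescope to at most $\overline uB$, and there are $\lceil\log_2T\rceil$ blocks up to period $T$. Now \eqref{eq:plug} and Fatou's lemma give $v^*\ge g(B)$.

\subsection{Revenue of an Arbitrary Causal Strategy}

Choose an open interval $U'\subset U$ such that $s$ is bounded on $U'$ and $D-D^*$ is bounded away from zero on $U\setminus U'$. Such an interval exists. If $s(u_0)>0$ for some $u_0\in U$, end $U'$ at a point of $(u_0,u_+)$, and otherwise end it at $u_+$. Choose the left end symmetrically. Define
\begin{equation}
\label{eq:CF}
C_F=(a+b)\Big(1+b\sup_{U'}s-b\inf_{U'}s\Big)+\int_{U\setminus U'}\frac{\delta}{D-D^*}\,du .
\end{equation}
Let $L>B+C_F$, $g=g(L)$, and $\theta=b(a+b)$. Then some $[u_1,u_2]\subset U'$ satisfies
\[
\int_{u_1}^{u_2}\frac\delta y\,du\ge B+a+b+\theta\big(s(u_2)-s(u_1)\big).
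\]
Choose $\zeta$ so that $z(u_1)=B+a$. Then $z(u_2)\le-b$. For every $e\in[0,B]$, the function $\mathcal N(s(u),u)$ equals $y(u_1)$ at $u_1$ and $0$ at $u_2$.

Clip $z$ to $[0,B]$, which cannot increase $G_u(z-e)$. Extend it by $B$ below $u_1$ and by $0$ above $u_2$. By \eqref{eq:chain},
\[
\Phi_z(e)\le\int_0^{u_1}a\alpha+\int_{u_1}^\infty b\beta-y(u_1)=g .
\]
The inequality in Lemma \ref{lem:drift} does not require $z$ to be monotone. Summing it over time gives $v_c^*\le g(L)$. Let $L\downarrow B+C_F$ to complete the proof.

\section{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

We use the functions
\[
M(w)=-\phi'(2w),\qquad k(w)=\frac{w^2}{\sinh^2w},\qquad\rho(w)=\frac{w\coth w-1}{\sinh^2w}.
\]
Differentiating $\phi(2w)=w\coth w-w$ gives
\begin{equation}
\label{eq:ident}
M'=-\rho,\qquad k=\phi(2w)+2wM,\qquad k'=-2w\rho ,
\end{equation}
and $M$ decreases from $1$ to $0$. For $q\in[0,1]$, let $\bar k(q)=\inf_\sigma\{\phi(\sigma)+\sigma q\}\ge0$. By convexity, $\bar k(M(w))=k(w)$. Hence
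\[
I(c)=\int_{-\infty}^\infty\frac{\rho}{c+k}\,dw=\int_0^1\frac{dq}{c+\bar k(q)} .
\]

\subsection{Upper Bounds}

Let $L=B+b$ and $\epsilon>0$, and define
\[
J(q)=\inf_{\sigma\in\mathbb R}\Big\{\frac\epsilon{\bar\delta(\sigma)}+\frac{\phi(\sigma L)}L+\sigma q\Big\},\qquad0\le q\le1 .
\]
This function is concave, bounded, at least $\epsilon/\delta_1$, and independent of $F$. We claim that
\begin{equation}
\label{eq:criterion}
\int_0^1\frac{dq}{J(q)}\le B\quad\Longrightarrow\quad g(B)\ge v_0^*-\epsilon R\ \text{ for every }F .
\end{equation}
Let $H$ be the inverse of $q\mapsto\int_0^q1/J$, continued by the constant $1$. Then $H$ is Lipschitz, $H(0)=0$, $H(B)=1$, and $H'\le J(H)$ except at two points at most. Let $y=D-g(B)$ and $z=z_F$, which is strictly decreasing on $U$. Almost everywhere on $U$,
\[
\big(yH(z)\big)'=mH(z)-\delta H'(z)\ge\delta\big[sH(z)-J(H(z))\big]\ge-\epsilon-\frac{\delta\,\phi(sL)}L .
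\]
The last step takes $\sigma=s$ in $J$ and uses $\delta\le\bar\delta(s)$. The integral of the left side over $U$ is $-y(u_-)=g(B)-\int_Ub\beta$. Thus $g(B)\ge A(L)-\epsilon R$, and Proposition \ref{prop:offline} gives \eqref{eq:criterion}.

For part (a), take $c=c_*+b/B$ and $\epsilon=c\delta_1/L$. By \eqref{eq:delta}, $J\ge(c+\bar k)/L$, so $\int_0^11/J\le LI(c)$. The Cauchy--Schwarz inequality gives $-I'\ge I^2$, that is, $(1/I)'\ge1$. Hence $1/I(c)\ge1+b/B=L/B$, and \eqref{eq:criterion} applies. Since $\epsilon R=\Gamma'$ and $v^*\ge g(B)$, part (a) follows.

For part (b), fix $c>c_*$ and take $\epsilon=c\delta_0/L$. Then
\[
LJ(q)=\inf_\sigma\big\{c\delta_0/\bar\delta(\sigma/L)+\phi(\sigma)+\sigma q\big\}\ge c\delta_0/\delta_1 .
\]
For $0<q<1$, the term $\phi(\sigma)+\sigma q$ tends to infinity with $|\sigma|$. Also $\bar\delta(\sigma/L)\to\delta_0$ locally uniformly as $B\to\infty$. So $LJ(q)\to c+\bar k(q)$, and dominated convergence gives $L^{-1}\int_0^11/J\to I(c)<1$. For large $B$, \eqref{eq:criterion} therefore yields $\sup_F(v_0^*-v^*)\le c\delta_0R/B=c\eta\Gamma$.

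To obtain \eqref{eq:finite}, apply \eqref{eq:criterion} to $\hat F_j$, which gives $\hat g_j(B)\ge v_0^*(\hat F_j)-\Gamma'$. The reward is $P\tau$-Lipschitz in the price, so coupling prices by quantiles gives $v_0^*(\hat F_j)\ge v_0^*-P\tau\|\hat F_j-F\|_1$. In period $t$ we have $2^j\ge t/2$, so $\E\|\hat F_j-F\|_1\le(\overline\gamma-\underline\gamma)/\sqrt{2t}$. By \eqref{eq:plug}, period $t$ loses at most $\Gamma'+3P\tau(\overline\gamma-\underline\gamma)/\sqrt{2t}$, apart from the telescoping terms. This also holds for $t=1$, since $v_0^*\le bR\le P\tau(\overline\gamma-\underline\gamma)$. Summing over $t$ gives \eqref{eq:finite}.

\subsection{Lower Bound}

a) We first construct the extremal drift profile. Write $c=c_*$ and
\[
\omega=\frac\rho{(c+k)^2},\qquad X(w)=\int_{-\infty}^w\omega,\qquad Z=X(\infty).
\]
Use $x=X(w)/Z\in(0,1)$ as the variable, and set $S(x)=2w$ and $Y(x)=1/[Z(c+k(w))]$. The function $S$ is increasing and integrable, and $S(1-x)=-S(x)$. The function $Y$ extends to a positive continuous function on $[0,1]$. By \eqref{eq:ident},
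\[
\frac{dY}{dx}=S,\qquad\int_0^1\frac{dx}Y=I(c)=1,\qquad\frac{d(YM)}{dx}=SM-(c+k)=-c-\phi(S).
\]
Integrating the last identity gives
\begin{equation}
\label{eq:extremal}
Y(0)-\int_0^1\phi(S)\,dx=c_* .
\end{equation}

b) Next we realize this profile by prices. With $u=\underline u+Rx$, we seek a function $n\ge0$ on $(\underline\gamma,\overline\gamma)$ such that
\begin{equation}
\label{eq:realize}
a\eta^c\,n(\eta^cu)+(b/\eta^d)\,n(u/\eta^d)=S'(x)/R,\qquad\underline u<u<\overline u .
\end{equation}
In terms of $\tilde n(u)=P\tau(\eta^cu)^2n(\eta^cu)$, defined on $(\underline u,\overline u/\eta)$, this reads
\[
\tilde n(u)+\tilde n(u/\eta)=u^2S'(x)/R .
\]
If $\eta=1$, let $\tilde n$ be half of the right side. If $\eta<1$, write the right side as $f_1(u)+f_2(u)$, where
\[
f_1=\underline u^2(1-x)S'(x)/R,\qquad f_2=(\underline u^2+2\underline uR+R^2x)\,xS'(x)/R .
\]
Lemma \ref{lem:logconcave} below shows that $xS'(x)=2X/\omega$ is nondecreasing. By symmetry, $(1-x)S'(x)$ is nonincreasing. So $f_1$ is nonincreasing and $f_2$ is nondecreasing on $(\underline u,\overline u)$. Extend both by zero outside this interval and set
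\[
\tilde n(u)=\sum_{i\ge0}(-1)^if_1(u/\eta^i)+\sum_{i\ge1}(-1)^{i-1}f_2(\eta^iu).
\]
Both series alternate, with terms decreasing to zero. (If $\underline u=0$, note that $f_2(0+)=0$.) They therefore converge to nonnegative sums, and the required equation follows by telescoping.

c) We now truncate. Let $n_N=\min\{n,N\}$. Define $S_N$ by \eqref{eq:realize} with $n_N$ in place of $n$, and by $S_N(1/2)=0$. Then $S_N$ is bounded, $|S_N|\le|S|$, and $S_N\to S$ in $L^1$. Fix $0<\epsilon<\min Y$ and put $Y_N(x)=Y(0)-\epsilon+\int_0^xS_N$. Since $Y_N\to Y-\epsilon$ uniformly and $\phi$ is Lipschitz, we can fix $N$ such that
\begin{equation}
\label{eq:trunc}
\min Y_N>0,\qquad\int_0^1\frac{dx}{Y_N}>1,\qquad Y_N(0)-\int_0^1\phi(S_N)\,dx\ge c_*-2\epsilon .
\end{equation}

For large $B$, let $F_B$ have density $\delta_0n_N/B$ on $(\underline\gamma,\overline\gamma)$. Put the remaining mass on the two endpoints, split so that $m=0$ at $x=1/2$. Then $U=(\underline u,\overline u)$ and $m=\delta_0S_N/B$ on $U$. As $B\to\infty$, uniformly on $U$,
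\[
\alpha\to\frac b{a+b},\qquad\beta\to\frac a{a+b},\qquad\delta\to\delta_0,\qquad Bs\to S_N .
\]
In particular, \eqref{eq:CF} with $U'=U$ shows that $C_{F_B}$ stays bounded.

Let $g_B=D(\underline u)-\delta_0RY_N(0)/B$. Then $D-g_B=\delta_0RY_N/B$ on $U$, so $K(g_B)/B\to\int_0^11/Y_N>1$. For large $B$ we thus have $K(g_B)>B+C_{F_B}$, and Theorem \ref{thm:causal} gives $v_c^*\le g_B$. On the other hand, Proposition \ref{prop:offline} gives
\[
v_0^*\ge A(B)=D(\underline u)-\frac{\delta_0R}B\Big(\int_0^1\phi(S_N)\,dx+o(1)\Big).
\]
By \eqref{eq:trunc}, $v_0^*-v_c^*\ge(c_*-2\epsilon-o(1))\eta\Gamma$ under $F_B$. Since $\epsilon$ is arbitrary and $v^*\le v_c^*$, part (b) follows once the next lemma is proved.

\subsection{A Monotonicity Lemma}

This lemma is needed only when $\eta<1$. It uses the numerical bounds $3/8<c_*<2/5$.

\begin{lemma}
\label{lem:logconcave}
The function $X/\omega$ is nondecreasing on $\mathbb R$.
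\end{lemma}

\begin{IEEEproof}
We must show that $X\omega'\le\omega^2$. Let $h=-\omega'/\omega$. Since $\omega$ is even, it suffices to prove, for $w>0$,
\[
\text{(i)}\ \ h(w)\int_w^\infty\omega\le\omega(w),\qquad\qquad\text{(ii)}\ \ -h(w)X(w)\le\omega(w).
\]
Let $L_j=\mathrm I_{j+1/2}(w)/\mathrm I_{j-1/2}(w)$, where $\mathrm I_\nu$ is the modified Bessel function, so that $L_1=\coth w-1/w\in(0,1)$. The Bessel recurrence gives $L_j=w/(2j+1+wL_{j+1})$. The Tur\'an inequality $\mathrm I_{\nu-1}\mathrm I_{\nu+1}\le\mathrm I_\nu^2$, valid for $\nu,w>0$ \cite{turan}, gives $L_{j+1}\le L_j$. Hence $\vartheta=L_2/L_1=(3+wL_2)/(5+wL_3)$ satisfies
\[
3/5\le\vartheta\le\min\{1,\ 3/5+w^2/25\}.
\]
We have $\rho=kL_1/w$, $k'=-2kL_1$, and $L_1'=(1-k)/w^2=1-L_1^2-2L_1/w$. These give
\begin{equation}
\label{eq:h}
h=L_1\Big(3-\vartheta-\frac{4k}{c+k}\Big)=\Big(3\coth w-\frac1{L_1}\Big)-\frac{4kL_1}{c+k}.
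\end{equation}
Note also that $k$ decreases for $w>0$ and that $0.3<k(2)<0.31$.

\emph{Proof of (i).} First suppose $k(w)\ge c/4$. Since $2w\omega=(1/(c+k))'$,
\[
\int_w^\infty\omega\le\frac1{2w}\Big(\frac1c-\frac1{c+k}\Big)=\omega(w)\frac{c+k}{2cL_1}.
\]
Moreover $h/L_1\le12/5-4k/(c+k)\le2c/(c+k)$, which proves (i) in this case.

Now consider the half-line where $k<c/4$. There $k<1/10$, $w>2$, and $L_1>1/2$. The first term on the right of \eqref{eq:h} has derivative $[(1-k)/L_1^2-3k]/w^2>0$. The logarithmic derivative of $kL_1/(c+k)$ is $L_1'/L_1-2cL_1/(c+k)$, which is negative because $L_1'<1/4<L_1^2$. So $h$ increases on this half-line, and $h(w)\int_w^\infty\omega\le\int_w^\infty h\omega=\omega(w)$.

\emph{Proof of (ii).} We may assume $h(w)<0$. Since $\vartheta\le1$, \eqref{eq:h} forces $k>c$ and hence $w<2$. From $1/k\ge1+w^2/3$ and $c\ge3/8$,
\[
-\frac h{L_1}\le\frac{32}{11+w^2}-\frac{12}5+\frac{w^2}{25}\le0.51-0.15w^2 .
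\]
The second inequality holds at $w^2=0$ and $w^2=4$, and in between by convexity in $w^2$. It follows that $-h\le0.37L_1/w$.

Under the probability density $\rho$, the function $1/(c+k)$ has mean $1$, has second moment $Z$, and lies between $1/(1+c)$ and $1/c$. Therefore
\[
Z\le\frac1c+\frac1{1+c}-\frac1{c(1+c)}=\frac2{1+c}\le\frac{16}{11}.
\]
Also $\omega=(L_1/w)\,k/(c+k)^2\le1/(12c)\le2/9$. Thus $X(w)\le Z/2+4/9<1.2$, and $-hX<0.45L_1/w$. Finally, $c<k\le1$ gives $k/(c+k)^2\ge1/(1+c)^2>1/2$, so $\omega>0.5L_1/w$. This proves (ii).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:fixed}}
\label{app:fixed}

Let $\Delta(L)=D^*-g(L)$, which tends to zero as $L\to\infty$. Let $Q$ be the integral of $\delta$ over $U\cap\{m=0\}$. This set agrees with $U\cap\{D=D^*\}$ up to a null set. By \eqref{eq:A}, \eqref{eq:K}, and dominated convergence,
\[
L\big(D^*-A(L)\big)=\int_U\delta\,\phi(|s|L)\,du\to Q,\qquad L\Delta=\int_U\frac{\delta\,\Delta}{\Delta+D-D^*}\,du\to Q .
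\]
Hence $0\le v_0^*-v^*\le A(B+b)-g(B)=o(1/B)$.

Now assume $m(u^*)=0$ and $m'(u^*)=\mu>0$. Both $a\alpha$ and $-b\beta$ are nondecreasing, so both are continuous at $u^*$, and so is $\delta$. Write $\delta_*=\delta(u^*)$. Since $m$ is monotone and $U$ is bounded, there is $\mu'>0$ with $|m(u)|\ge\mu'|u-u^*|$ on $U$. Consequently $|s|\ge\mu'|u-u^*|/\delta_1$ and $D-D^*\ge\mu'(u-u^*)^2/2$.

These bounds justify dominated convergence after the substitutions $u=u^*+v/L$ in \eqref{eq:A} and $u=u^*+v\sqrt\Delta$ in \eqref{eq:K}. Using $\int_0^\infty\phi=\pi^2/6$, we obtain
\begin{align*}
L^2\big(D^*-A(L)\big)&\to\delta_*\int_{-\infty}^\infty\phi(\mu|v|/\delta_*)\,dv=\frac{\pi^2\delta_*^2}{3\mu}=\Theta,\\
L\sqrt{\Delta}&\to\delta_*\int_{-\infty}^\infty\frac{dv}{1+\mu v^2/2}=\pi\delta_*\sqrt{2/\mu}=\sqrt{6\Theta}.
\end{align*}
A bounded shift of $L$ changes neither limit. Proposition \ref{prop:offline} and Theorem \ref{thm:causal} now give the stated asymptotics.

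\end{document}
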